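# A sharp B-spline eigenvalue threshold and minimax rates for the truncation point in functional generalized linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a truncated functional generalized linear model, the coefficient function vanishes after an unknown time $\delta_0$. An existing consistency theorem for $\delta_0$ requires the smallest eigenvalue $\rho_k$ of a B-spline Gram matrix to decay more slowly than $k^{-(2p+1)}$, where $p$ is the Hölder smoothness. We determine how far this requirement can be relaxed. The setting has bounded predictors, equally spaced knots, splines of order $q\ge p+1\ge2$, and coefficient functions that vanish to at most a fixed order at $\delta_0$. Suppose that $\rho_k\ge c_0R_k$ for every $k$, where $R_k$ decreases regularly and $c_0$ is small. If $p$ is not an integer or $R_k$ is a power of $k$, then $\delta_0$ has a uniformly consistent estimator if and only if $\sum_k k^{2p+1/(q+1)}R_k=\infty$. Under a fourth moment condition, a partial sum of this series gives the minimax rate up to constants, for noninteger $p$ and for all noncritical powers. If the eigenvalue bound is imposed only for dyadic $k$, the same results hold without the term $1/(q+1)$.

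**Keywords:** Functional generalized linear models; Truncation point; B-splines; Minimax lower bound; Aliasing

## 1. Introduction

When a curve is used to predict a scalar outcome, one often wants to know how much of the curve matters. In the functional generalized linear model with canonical link, the response $Y$ given a predictor $X\in L^2[0,1]$ has density

$$
\exp\left\{\frac{y\theta-b(\theta)}{\phi}\right\},\qquad \theta=\alpha_0+\int_0^1\beta_0(t)X(t)\,\mathrm dt, \tag{1}
$$

with respect to a fixed measure. The model is called truncated if $\beta_0$ vanishes to the right of an unknown point $\delta_0$.

Hall and Hooker (2016) studied the truncated linear model and proved that it is identifiable when the covariance operator is injective. Guan et al. (2020) estimated it with B-splines and a nested group bridge penalty. Liu et al. (2022) treated model (1) with a nested group lasso penalty and proved that their estimator of $\delta_0$ is consistent. Their quantitative assumption on the predictor concerns the smallest eigenvalue $\rho_k$ of its Gram matrix in a B-spline basis with about $k$ knots. For $\beta_0$ of smoothness $p$, their condition (A4) requires

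$$
k^{2p+1}\rho_k\to\infty . \tag{2}
$$

This says that the spline approximation error $k^{-p}$ remains negligible after the Gram matrix is inverted.

A bound on $\rho_k$ carries less information than the assumptions usual in minimax theory. Cardot and Johannes (2010) and Johannes and Schenk (2013) link the covariance operator to the smoothness scale on the whole function space. Dou et al. (2012) define smoothness through the eigenfunctions. In instrumental regression, the analogue of $(k\rho_k)^{-1/2}$ is the sieve measure of ill-posedness. It is used together with a stability condition, which controls the action of the operator on the approximation error (Blundell et al., 2007; Chen and Christensen, 2018). We are not aware of a minimax result for $\delta_0$ based on $\rho_k$ without such a link.

In this paper we obtain one. Since $k^{-p}$ is the best possible order of spline approximation in $L^2$, one might expect the exponent in (2) to be sharp. We show that it is sharp when $\rho_k$ is controlled only along dyadic $k$. When $\rho_k$ is controlled for all $k$, the critical exponent for uniform consistency is instead

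$$
2p+1+\frac1{q+1},
$$

where $q$ is the order of the splines. These statements concern bounded predictors and coefficient functions that leave zero at least polynomially fast at $\delta_0$. With a fourth moment condition we also obtain the minimax rate below the critical exponent, with no logarithmic gap.

The gain arises because spline spaces with different numbers of equally spaced knots are generally not nested, and a predictor with finite total variance cannot be sensitive to all of their approximation errors. Averaging over the number of grid points is an idea from numerical integration (Bakhvalov, 1961; Kritzer et al., 2019), and our Lemma 1 is a variant of their estimates. The new steps are a spline approximation built on this idea and a family of predictors showing that the resulting gain cannot be increased.

Section 2 gives the notation and the estimator. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

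## 2. Methodology

We observe independent copies of $(X,Y)$ from (1). The dispersion $\phi$ is known, and $b$ is finite on $\mathbb R$ with $b''>0$. This covers normal, logistic and Poisson regression. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $|\cdot|$ for the Euclidean norm. Let $\Gamma$ be the covariance operator of $X$, and put $\|u\|_X^2=\langle\Gamma u,u\rangle$. With $p'=\lceil p\rceil-1$, the norm $\|f\|_{C^p}$ is $\max_{i\le p'}\|f^{(i)}\|_\infty$ plus the Hölder constant of order $p-p'$ of $f^{(p')}$.

Let $S_k$ be the space of splines of order $q$ with simple interior knots $i/k$, $0<i<k$. Thus $k$ counts knot intervals. Let $\rho_k$ be the smallest eigenvalue of the matrix $(\langle\Gamma B_i,B_j\rangle)$, where the $B_i$ are the B-splines of $S_k$, normalized to sum to one. Stability of this basis (DeVore and Lorentz, 1993, Chapter 5) gives

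$$
k\rho_k\asymp\min_{0\ne s\in S_k}\|s\|_X^2/\|s\|^2 . \tag{3}
$$

Liu et al. (2022) use the second moment operator after centering $X$ so that $\mathrm E\{b''(\theta)X\}=0$. For bounded $\theta$ their seminorm is equivalent to ours, because both are equivalent to $\min_a[\mathrm E\,b''(\theta)(\langle X,u\rangle-a)^2]^{1/2}$.

We describe the estimator for a sample of size $3n$, which does not affect any rate. From $n$ observations, compute the maximum likelihood estimator $(\tilde\alpha,\tilde\beta)$ over $|\alpha|\le M$, $\|\beta\|_{C^p}\le M$. Label the other observations $1,\dots,2n$, and set

$$
\tilde\theta_i=\tilde\alpha+\langle X_i,\tilde\beta\rangle,\qquad
Z_i=\tilde\theta_i+\frac{Y_i-b'(\tilde\theta_i)}{b''(\tilde\theta_i)},\qquad
Df=\big(\langle X_{2i}-X_{2i-1},f\rangle\big)_{i\le n}.
$$

Divide $[0,1]$ into $H$ equal cells, and let $\psi_j$ be $H^{1/2}$ times the indicator of cell $j$. In the manner of minimax linear estimation (Donoho, 1994), let $v_j\in\mathbb R^n$ minimize

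$$
|v|^2+\sup_{\|f\|_{C^p}\le1}|\langle\psi_j,f\rangle-v^\intercal Df|^2 . \tag{4}
$$

For a threshold $\zeta>0$, define

$$
T_j=\sum_{i=1}^n v_{ji}(Z_{2i}-Z_{2i-1}),\qquad
\hat\delta=H^{-1}\max\{j:|T_j|>\zeta\}, \tag{5}
$$

with $\max\emptyset=0$.

## 3. Asymptotic properties

Fix $1\le p\le q-1$, $\gamma\ge p$ and $M,c_0>0$. Fix also a positive sequence $R_k$ such that

$$
R_1=1,\qquad k^2R_k\text{ is nonincreasing},\qquad \inf_k R_{2k}/R_k>0,\qquad \sum_k kR_k<\infty . \tag{6}
$$

The main example is $R_k=k^{-r}$ with $r>2$. We use the following assumptions.

**(B1)** $\|X\|\le1$ almost surely, $\Gamma$ is injective, and $\rho_k\ge c_0R_k$ for every $k\ge1$.

**(B2)** $|\alpha_0|\le M$ and $\|\beta_0\|_{C^p}\le M$. For some $\delta_0\in[1/2,1]$, $\beta_0=0$ on $[\delta_0,1]$ and $|\beta_0(t)|\ge c_0(\delta_0-t)^\gamma$ on $[\delta_0-1/4,\delta_0]$.

**(B3)** $\mathrm E\langle X-\mathrm EX,u\rangle^4\le C_4\|u\|_X^4$ for all $u$, where $C_4\ge3$ is fixed.

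**(B4)** The constant $c_0$ is sufficiently small in terms of the other fixed quantities. Either $p$ is not an integer, or $R_k=k^{-r}$ with $r\ne2p_*+1$, where $p_*$ is defined in (7).

Let $\mathcal P$ be the class of models satisfying (B1) and (B2), and $\mathcal P_4$ the subclass also satisfying (B3). The lower bound on $|\beta_0|$ prevents an arbitrarily faint tail from moving $\delta_0$. Assumption (B3) is standard in functional regression (Cai and Yuan, 2012). Assumption (B4) is needed only for lower bounds.

The summability in (6) is necessary for (B1). Indeed, by (3) and the min–max principle, $k\rho_k$ is at most a constant times the $k$th eigenvalue of $\Gamma$. These eigenvalues are nonincreasing and summable, so $\sum k\rho_k<\infty$ and $\rho_k=o(k^{-2})$. The same argument applies to the second moment operator. In particular, no predictor with $\mathrm E\|X\|^2<\infty$ lies in the regimes $\rho_k\sim k^{-1}$ or $\rho_k=\omega(k^{-2})$ discussed after Theorem 1 of Liu et al. (2022).

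For real $x\ge1$, define

$$
p_*=p+\frac1{2q+2},\qquad k_x=x^{1/(2p_*)},\qquad I_x=\sum_{k\le k_x}k^{2p_*}R_k, \tag{7}
$$

and let $I_\infty=\sum_k k^{2p_*}R_k$.

**Theorem 1.**

*(i) If $I_\infty=\infty$, there are estimators such that, for every $\epsilon>0$,*

$$
\sup_{\mathcal P}P\big(|\hat\delta-\delta_0|+\|\hat\beta-\beta_0\|>\epsilon\big)\to0 .
$$

*(ii) If $I_\infty<\infty$ and (B4) holds, then neither $\delta_0$ nor $\beta_0$ (in $L^2$) has a uniformly consistent estimator, even over $\mathcal P_4$. If injectivity is also dropped from (B1), two models in the class have different truncation points and the same distribution of $(X,Y)$.*

For $R_k=k^{-r}$, small $c_0$ and any $p\in[1,q-1]$, uniform consistency is therefore possible exactly when $r\le2p+1+1/(q+1)$. The partial sums of the same series determine the rate.

**Theorem 2.**

*(i) For each $\epsilon>0$, there are a constant $C$ and choices of $H$ and $\zeta$ in (5) such that*

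$$
\sup_{\mathcal P_4}P\big(|\hat\delta-\delta_0|>C\,I_n^{-1/(2\gamma+1)}\big)\le\epsilon .
$$

*(ii) Under (B4), there is $c>0$ such that, for all large $n$,*

$$
\inf_{\hat\delta}\sup_{\mathcal P_4}P\big(|\hat\delta-\delta_0|\ge c\,I_n^{-1/(2\gamma+1)}\big)\ge\tfrac14 .
$$

*The infimum is over all estimators, including those that know the distribution of $X$.*

For $R_k=k^{-r}$ with $2<r<2p_*+1$ and small $c_0$, the minimax rate is thus

$$
n^{-\frac{2p_*+1-r}{2p_*(2\gamma+1)}} .
$$

At $r=2p_*+1$, the rate $(\log n)^{-1/(2\gamma+1)}$ is attained, and it is optimal if $p$ is not an integer.

Condition (2) need only hold along the sequence of knot numbers used by an estimator. If that sequence is sparse, the improvement can disappear.

**Theorem 3.** *Suppose that the eigenvalue bound in (B1) is required only for $k=1,2,4,\dots$. Then Theorems 1 and 2 hold with $p_*$ replaced by $p$ in $k_x$, $I_x$, $I_\infty$ and (B4).*

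As an example, take cubic splines, $p=\gamma=2$ and $R_k=k^{-r}$. Condition (2) is guaranteed for $r<5$. With small $c_0$, our results give the following.

| Eigenvalue bound holds for | Uniform consistency if and only if | Minimax rate over $\mathcal P_4$ below the threshold |
|---|---|---|
| dyadic $k$ | $r\le5$ | $n^{-(5-r)/20}$ |
| all $k$ | $r\le5.2$ | $n^{-(5.2-r)/21}$ |

The exponent $p_*$ has an informal explanation. A spline in $S_k$ can reproduce a frequency close to $k$ only by adding a large low frequency alias. Choose $k$ at random in $(K,2K]$, and give up the frequencies within $K/m$ of $k$. A fixed predictor sees an average loss of order $K^{-p}/m$. The other frequencies create aliases of size $K^{-p}m^q$, but these vary with $k$, and the predictor sees only a fraction $K^{-1/2}$ of them. The two errors balance at $m=K^{1/(2q+2)}$.

## 4. Discussion

The results describe what a lower bound on B-spline eigenvalues can guarantee uniformly. They do not exclude consistency at a fixed injective $\Gamma$ beyond the threshold, or faster rates for particular predictors. The theorem of Liu et al. (2022) is pointwise and does not need the lower bound on $|\beta_0|$ in (B2).

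The estimator (5) uses the constants of the class and serves to show that the lower bound is attained. We have not determined whether the nested group lasso attains the same rate. Also open are the minimax $L^2$ rate for $\beta_0$, and the exact series criterion for integer $p$ when $R_k$ is not a power.

## Appendix A. Proofs

Constants implied by $\lesssim$ depend only on the fixed quantities. The letters $K,K',L,U$ denote powers of two, and sums over them are dyadic. Put $\sigma_k=(kR_k)^{1/2}$. By (6), $\sigma_k$ decreases, $\sigma_{2k}\gtrsim\sigma_k$, $\sigma_k\le k^{-1/2}$ and $\sum_KK\sigma_K^2\lesssim1$. Also $1\le I_x\le x$, and

$$
I_x\asymp\sum_{K\le k_x}K^{2p_*}\sigma_K^2,\qquad
I_x\gtrsim(x/n)^{1-1/(2p_*)}I_n\quad(1\le x\le n). \tag{8}
$$

The second relation holds because $I_x/k_x^{2p_*-1}$ is comparable to the average of the nonincreasing sequence $k^2R_k$ over $k\le k_x$, with weights $k^{2p_*-2}$.

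We use the classical Jackson, Bernstein and Markov inequalities (DeVore and Lorentz, 1993). In particular, $\inf_{s\in S_k}\|f-s\|\lesssim k^{-p}\|f\|_{C^p}$, and $\|s'\|\lesssim k\|s\|$ for $s\in S_k$.

### A.1. Approximation with a variable number of knots

In this subsection $X$ is centered, so that $\mathrm E\|X\|^2\le1$, and hats denote Fourier coefficients. Let $\operatorname{Av}$ be the average over the integers $k\in(K,2K]$. For a trigonometric polynomial $G$ of period one, put

$$
Q_kG=\frac1k\sum_{i=0}^{k-1}G(i/k)-\int_0^1G=\sum_{l\ne0}\hat G(kl).
$$

**Lemma 1.** *If $G$ is a random trigonometric polynomial of degree at most $dK$, where $d\ge1$, then*

$$
\operatorname{Av}(\mathrm E|Q_kG|^2)^{1/2}\lesssim d^{2/3}K^{-1/2}(\mathrm E\|G\|^2)^{1/2}.
$$

*Proof.* Let $N(\nu)$ count the representations $|\nu|=kl$ with $K<k\le2K$ and $1\le l\le d$. By the Minkowski and Cauchy–Schwarz inequalities, the left side is at most $K^{-1}\{\sum_\nu N(\nu)^2\}^{1/2}(\mathrm E\|G\|^2)^{1/2}$. If $kl=k'l'$, then $l<2l'$ and $l'/\gcd(l,l')$ divides $k$. Hence

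$$
\sum_\nu N(\nu)^2\lesssim K\sum_{l'\le d}\sum_{l<2l'}\frac{\gcd(l,l')}{l'}
\lesssim K\sum_{l'\le d}\#\{\text{divisors of }l'\}\lesssim Kd(1+\log d).\qquad\square
$$

To avoid a logarithmic loss in Theorem 2, we approximate several functions at once. For $\mathbf u=(u_1,\dots,u_J)$, let $|\mathbf u|_*$ be the nuclear norm, that is, the sum of the singular values, of the map $z\mapsto\sum z_ju_j$ from $\mathbb R^J$ to $L^2[0,1]$. Let $|\mathbf u|_{*X}=|\Gamma^{1/2}\mathbf u|_*$. For orthonormal $\psi_j$,

$$
\sum_j|\langle\psi_j,u_j\rangle|\le|\mathbf u|_*\le\sum_j\|u_j\|,\qquad |\mathbf u|_{*X}\le\sum_j\|u_j\|_X . \tag{9}
$$

Decomposing the map into one rank one operator for each frequency gives

$$
|\mathbf u|_{*X}\le\sum_\nu\big(\mathrm E|\hat X(\nu)|^2\big)^{1/2}\Big(\sum_j|\hat u_j(\nu)|^2\Big)^{1/2}. \tag{10}
$$

**Lemma 2.** *Let $\|f_j\|_{C^p}\le1$ for $j\le J$. There are numbers $w_K$ with $\sum_{K\ge4J}w_K^2\lesssim1$ such that, for each $K\ge4J$, some $k\in(K,2K]$ and $\mathbf s\in S_k^J$ satisfy*

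$$
|\mathbf f-\mathbf s|_{*X}\lesssim J^{2/3}K^{-p_*}w_K,\qquad |\mathbf f-\mathbf s|_*\lesssim J^{2/3}K^{1/2-p_*}.
$$

*Proof.* We apply the same construction to each $f=f_j$ and then average over $k$.

*Step 1: decomposition.* Subtracting a polynomial of degree at most $\lceil p\rceil\le q-1$ makes the derivatives of $f$ of orders $0,\dots,p'$ agree at $0$ and $1$. This polynomial lies in every $S_k$, so we may assume that $f$ is periodic, with $C^p$ norm $\lesssim1$. Differences of de la Vallée Poussin means give $f=g_0+\sum_{L\ge1}g_L$. Here $g_0$ has frequencies $|\nu|<K/2$, $g_L$ has frequencies $LK/4<|\nu|<LK$, and

$$
\|g_0^{(q)}\|_\infty\lesssim K^{q-p},\qquad \|g_L\|_\infty\lesssim(LK)^{-p},\qquad \|g_L^{(q)}\|_\infty\lesssim(LK)^{q-p}.
$$

Let $X_U$ be the part of $X$ with frequencies $U\le|\nu|<2U$. Its derivatives of negative order are the periodic antiderivatives with mean zero. Put

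$$
t_U^2=\mathrm E\|X_U\|^2,\qquad T(V)=\sum_U\min(U/V,V/U)^{1/3}t_U,\qquad m=(K/J)^{1/(2q+2)}.
$$

Then $\sum t_U^2\le1$ and $JK^{-1/2}m^q=J^{1/2}/m$.

*Step 2: low frequencies.* Let $F=g_0^{(q)}$. Since $\sum_{i<k}F(i/k)=0$, there is a periodic spline $s_0\in S_k$ with the same mean as $g_0$ whose $(q-1)$st derivative jumps by $F(i/k)/k$ at $i/k$. Let $e=s_0-g_0$. The Fourier coefficient of $e^{(q)}$ at $\nu+kl$ is $\hat F(\nu)$ for $|\nu|<K/2$ and $l\ne0$. All other coefficients vanish. Thus $\|e\|\lesssim K^{-p}$, and $e$ has only frequencies exceeding $K/2$ in modulus. Since $\langle X_U,e\rangle=(-1)^qQ_k(FX_U^{(-q)})$, Lemma 1 gives

$$
\operatorname{Av}\|e\|_X\lesssim\sum_{U\ge K/2}(U/K)^{2/3}K^{-1/2}K^{q-p}U^{-q}\lesssim K^{-p-1/2}. \tag{11}
$$

*Step 3: splines for the high frequencies.* Fix $L\ge1$, and now let

$$
F=g_L^{(q)},\qquad m_L=\lceil mL^{-1+1/(6q)}\rceil,\qquad V=K/m_L .
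$$

Define the normalized Fejér kernel $\kappa$ and symmetric coefficients $a_l$ by

$$
\kappa(y)=\Big(\frac{\sin\pi m_Ly}{m_L\sin\pi y}\Big)^2,\qquad \{1-\kappa(y)\}^q=\sum_{|l|<qm_L}a_l\cos2\pi ly .
$$

The Fourier coefficients of $\kappa$ are nonnegative and sum to one, so $\sum|a_l|\le2^q$. Since $(1-\kappa)^q$ vanishes to order at least $2q$ at zero, $\sum a_ll^i=0$ for $0\le i\le q$. Put

$$
\Lambda_k(t)=\sum_la_l\frac{(t-l/k)_+^{q-1}}{(q-1)!},\qquad s_L(t)=\frac1k\sum_{i\in\mathbb Z}F(i/k)\Lambda_k(t-i/k).
$$

Let $\Lambda_k^{(-1)}(t)=\int_{-\infty}^t\Lambda_k$. The vanishing moments imply, uniformly in $k$,

$$
|\Lambda_k^{(i)}(t)|\lesssim V^{i+1-q}\,\mathbf 1\{|t|\le q/V\},\qquad i=-1,0,1. \tag{12}
$$

In particular, $s_L$ is a periodic element of $S_k$. If $m_L=1$, then $\Lambda_k=0$, so only finitely many $s_L$ are nonzero. If $m_L\ge2$, then $Lm_L\le2mL^{1/(6q)}$, and $p\ge1$ gives

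$$
\|s_L\|_\infty\lesssim\|F\|_\infty V^{-q}\lesssim K^{-p}L^{-p}(Lm_L)^q\lesssim K^{-p}m^qL^{-5/6}. \tag{13}
$$

Write $s_L-g_L=e_L'+e_L''$, where $e_L'=s_L-\Lambda_k*F$ and $e_L''=\Lambda_k*F-g_L$.

*Step 4: the aliasing error.* If $m_L=1$, then $e_L'=0$, so suppose that $m_L\ge2$. The function $e_L'$ has mean zero because $\int\Lambda_k=0$. Integration by parts gives, for $i=\pm1$,

$$
\langle X_U,e_L'\rangle=\int\Lambda_k(t)\,Q_k\{FX_U(\cdot+t)\}\,\mathrm dt
=-\int\Lambda_k^{(i)}(t)\,Q_k\{FX_U^{(-i)}(\cdot+t)\}\,\mathrm dt .
$$

Use (12), and then Lemma 1 for each $t$ with $d=L+2U/K\lesssim L\max(1,U/V)$. Taking $i=1$ for $U\ge V$ and $i=-1$ otherwise, and using (13), we obtain

$$
\begin{aligned}
\operatorname{Av}\|e_L'\|_X&\lesssim\|F\|_\infty V^{-q}K^{-1/2}L^{2/3}\sum_U\min\Big(\frac UV,\frac VU\Big)\max\Big(1,\frac UV\Big)^{2/3}t_U\\
&\lesssim K^{-p-1/2}m^qL^{-1/6}\,T(K/m_L).
\end{aligned} \tag{14}
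$$

*Step 5: the omitted frequencies.* We have $\Lambda_k*F=\sum a_lg_L(\cdot-l/k)$, and therefore $|\hat e_L''(\nu)|\le q\kappa(\nu/k)|\hat g_L(\nu)|$. We claim that $\operatorname{Av}\kappa(\nu/k)\lesssim1/m_L$ for $LK/4<|\nu|<LK$.

This is trivial if $m_L=1$. Otherwise $L\le m^2$, so $Lm_L\le2m^3\lesssim K$. The points $\nu/k$ lie in $[-L,L]$ and are separated by at least $L/(16K)$. Also $\kappa(y)\lesssim\{1+m_L\operatorname{dist}(y,\mathbb Z)\}^{-2}$. Summing near each integer gives

$$
\sum_{K<k\le 2K}\kappa(\nu/k)\lesssim L\{1+K/(Lm_L)\}\lesssim K/m_L,
$$

which proves the claim. By (10) and the Cauchy–Schwarz inequality,

$$
\operatorname{Av}|\mathbf e_L''|_{*X}\lesssim\frac{J^{1/2}(LK)^{-p}}{m_L}\,T(LK)\lesssim\frac{J^{1/2}K^{-p}}m\,L^{-1/(6q)}T(LK). \tag{15}
$$

*Step 6: summation.* Let $s=s_0+\sum_Ls_L$. By (9), (11), (14) and (15), $\operatorname{Av}|\mathbf f-\mathbf s|_{*X}\lesssim J^{1/2}K^{-p}m^{-1}w_K$, where

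$$
w_K=m^{-q}+\sum_LL^{-1/(6q)}\big[T(LK)+\mathbf 1\{m_L\ge2\}T(K/m_L)\big].
$$

For fixed $L$, as long as $m_L\ge2$, the numbers $K/m_L$ are within a factor two of a geometric sequence with ratio $2^{1-1/(2q+2)}$. The Schur test therefore bounds the $\ell^2$ norm over $K$ of the bracket by a constant independent of $L$. Hence $\sum w_K^2\lesssim1$.

For every $k$, Steps 1 and 2 and (13) give

$$
|\mathbf f-\mathbf s|_*\lesssim JK^{-p}m^q=K^{1/2}\cdot J^{1/2}K^{-p}m^{-1}.
$$

Finally, $J^{1/2}K^{-p}m^{-1}\le J^{2/3}K^{-p_*}$ because $q\ge2$. Choose $k$ for which $|\mathbf f-\mathbf s|_{*X}$ is at most its average. $\square$

**Lemma 3.** *Assume (B1), and let $n\ge1$ be real. Let $\psi_1,\dots,\psi_H$ be orthonormal, with $H\le I_n^{1/(2\gamma+1)}$, and put*

$$
\omega_j=\sup_{0\ne f\in C^p}\frac{|\langle\psi_j,f\rangle|}{n^{1/2}\|f\|_X+\|f\|_{C^p}} .
$$

*The $J$th largest of the $\omega_j$ is $\lesssim I_n^{-1/2}J^{-1/(6p_*)}$.*

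*Proof.* Since $\omega_j\le1$, we may assume that $I_n$ exceeds a large constant. Number the $\omega_j$ in decreasing order. For $j\le J$, choose $f_j$ with denominator one and $\langle\psi_j,f_j\rangle\ge\omega_J/2$. Take $\mathbf s$ from Lemma 2. By (3), (B1) and comparison of singular values, $|\mathbf s|_{*X}\gtrsim\sigma_K|\mathbf s|_*$. Hence, by (9),

$$
\begin{aligned}
\sigma_KJ\omega_J\lesssim\sigma_K|\mathbf f|_*&\lesssim|\mathbf f|_{*X}+|\mathbf f-\mathbf s|_{*X}+\sigma_K|\mathbf f-\mathbf s|_*\\
&\lesssim Jn^{-1/2}+J^{2/3}K^{-p_*}(w_K+K^{1/2}\sigma_K).
\end{aligned}
$$

Let $x=nJ^{-2/3}\ge1$. Multiply by $K^{p_*}$ and take the $\ell^2$ norm over $4J\le K\le k_x$. This gives

$$
\Big(\sum_{4J\le K\le k_x}K^{2p_*}\sigma_K^2\Big)^{1/2}\omega_J\lesssim J^{-1/3}.
$$

The omitted terms $K<4J$ sum to at most a constant times

$$
J^{2p_*-1}\le J^{2p-2/3}\le J^{-2/3}I_n^{2\gamma/(2\gamma+1)}.
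$$

For large $I_n$ this is negligible compared with $I_x\gtrsim J^{-2/3}I_n$. Thus $\omega_J\lesssim J^{-1/3}I_x^{-1/2}$, and (8) completes the proof. $\square$

### A.2. Proofs of Theorems 1(i) and 2(i)

All $O_p$ statements below are uniform over the class.

*The pilot estimator.* All candidate linear predictors lie in $[-2M,2M]$. The expected supremum of the centered empirical loss $b(\theta)-Y\theta$ is $O(n^{-1/2})$. For the term $Y\theta$, this follows from the bounded second moment of the Hilbert space variable $Y(1,X)$. For $b(\theta)$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) reduce the claim to the linear case. Since $b''$ is bounded below on $[-2M,2M]$, a new predictor satisfies

$$
\mathrm E\{(\tilde\theta-\theta)^2\mid\tilde\alpha,\tilde\beta\}=O_p(n^{-1/2}). \tag{16}
$$

*Thresholding.* Let $\psi_j$ be as in Section 2. Suppose that some statistics $T_j$ satisfy

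$$
\max_j|T_j-\langle\psi_j,\beta_0\rangle|\le\zeta,\qquad H\ge8,\qquad c_0H^{-\gamma-1/2}>2(\gamma+1)\zeta . \tag{17}
$$

No cell inside $[\delta_0,1]$ then exceeds the threshold. On the last cell inside $[0,\delta_0]$, $\beta_0$ does not change sign, and (B2) gives $|\langle\psi_j,\beta_0\rangle|>2\zeta$. That cell exceeds the threshold, so $|\hat\delta-\delta_0|\le1/H$.

*Proof of Theorem 1(i).* Lemma 3, with $H=1$ and $\sqrt n$ in place of $n$, gives

$$
\|f\|\lesssim I_{\sqrt n}^{-1/2}\big(n^{1/4}\|f\|_X+\|f\|_{C^p}\big).
$$

By (16), $\|\tilde\beta-\beta_0\|=O_p(I_{\sqrt n}^{-1/2})$. Take $\hat\beta=\tilde\beta$, $T_j=\langle\psi_j,\tilde\beta\rangle$ and $\zeta=I_{\sqrt n}^{-1/4}$. If $H\to\infty$ slowly enough, (17) holds with probability tending to one. $\square$

*Proof of Theorem 2(i).* Constants here may depend on $\epsilon$, and we may assume that $n$ is large. Let $H\le I_n^{1/(2\gamma+1)}$.

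Take $k=\lceil\eta\sqrt n\rceil$ and a basis of $S_k$ that is orthonormal for $\mathrm E\langle X_2-X_1,s\rangle^2=2\|s\|_X^2$. By (B3), the expected squared Frobenius distance from its empirical Gram matrix to the identity is $O(k^2/n)$. For small $\eta$, with probability at least $1-\epsilon/3$, we therefore have $n^{1/2}\|s\|_X\le|Ds|$ for all $s\in S_k$.

Since $p\ge1$, every $f$ is within $Cn^{-1/2}\|f\|_{C^p}$ of $S_k$ in $L^2$. On the same event it follows that

$$
|\langle\psi_j,f\rangle|\lesssim\omega_j\big(|Df|+\|f\|_{C^p}\big)\qquad\text{for all }f\in C^p\text{ and all }j .
$$

By the Hahn–Banach theorem, the functional $(Df,f)\mapsto\langle\psi_j,f\rangle$ extends to $\mathbb R^n\times C^p$ with norm $\lesssim\omega_j$. Its first component is a vector at which (4) is $\lesssim\omega_j^2$. The same bound then holds at the minimizer $v_j$.

A Taylor expansion gives $Z_i=\theta_i+r_i+\xi_i$, where

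$$
|r_i|\lesssim(\tilde\theta_i-\theta_i)^2,\qquad \xi_i=\{Y_i-b'(\theta_i)\}/b''(\tilde\theta_i).
$$

By (B3) and (16), $\sum r_i^2=O_p(1)$. Outside a further event of probability $\epsilon/3$, we thus have, for all $j$,

$$
|T_j-\langle\psi_j,\beta_0\rangle|\le C\omega_j+|W_j|,\qquad W_j=\sum_iv_{ji}(\xi_{2i}-\xi_{2i-1}).
$$

Given the pilot sample and the predictors, the $\xi_i$ are independent, and (1) gives $\mathrm Ee^{t\xi_i}\le e^{Ct^2}$ for $|t|\le1$. Consequently $P(|W_j|>u|v_j|)\lesssim e^{-u}$. By Lemma 3, on the event where $|v_j|\lesssim\omega_j$ for all $j$, the conditional probability that $\max_j|W_j|>uI_n^{-1/2}$ is at most

$$
C\sum_{J\ge1}\exp\{-cuJ^{1/(6p_*)}\}.
$$

This is below $\epsilon/3$ for large $u$.

The first inequality in (17) therefore holds with probability at least $1-\epsilon$ for $\zeta=CI_n^{-1/2}$, where $C$ does not depend on $H$. Take $H=\lfloor cI_n^{1/(2\gamma+1)}\rfloor$ with $c$ small enough for the last inequality in (17). If this gives $H<8$, then $I_n$ is bounded and the assertion holds trivially with any $H$ and a larger constant. $\square$

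### A.3. Proofs of Theorems 1(ii) and 2(ii)

We construct a function $f$ that moves the truncation point, and a predictor under which $f$ is far from every spline space. We then remove almost all the variance of the predictor in the direction $f$.

Let $A=I_n^{-1/2}$. Let $K_0$ be a large fixed power of two, and take $n$ with $k_n\ge K_0$. The scales $K,K'$ now range over $[K_0,k_n]$.

*Step 1: amplitudes.* If $p$ is not an integer, put $d_K=1$. Otherwise put $a=\min(1,|2p_*+1-r|)/4$, and let

$$
d_K=(K/k_n)^a\ \text{ if }r<2p_*+1,\qquad d_K=K^{-a}\ \text{ if }r>2p_*+1 .
$$

By (8), or by summing a geometric series, $A^2\sum_KK^{2p_*}\sigma_K^2d_K^{-2}\lesssim1$ in every case. For integer $p$ we also have $\sum d_K\lesssim1$.

Let $m_K$ be the largest power of two not exceeding $K^{1/(2q+2)}$, and set

$$
V_K=K/m_K,\qquad \tau_K=\min(d_KK^{-p},AK^{-1/4}),\qquad \mu_K=A\sigma_Km_K/\tau_K .
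$$

Then $K^{p+1/4}\tau_K$ is nondecreasing and $K^{1/4}\tau_K$ is nonincreasing. Moreover, $\mu_K\le A\sigma_KK^{p_*}/d_K+K^{-1/12}$, so

$$
\sum_K\mu_K^2\lesssim1 . \tag{18}
$$

*Step 2: the function $f$.* Write $c_\nu(t)=\cos2\pi\nu t$ and

$$
\mathcal N_K=\{K+jK/m_K:1\le j\le m_K\}.
$$

These sets are disjoint and, for large $K_0$, consist of multiples of four. If $m$ is a power of two, the Rudin–Shapiro signs satisfy $|\sum_{j\le m}\varepsilon_jz^j|\le(2m)^{1/2}$ for $|z|=1$ (Rudin, 1959). We can thus choose signs such that

$$
G_K=m_K^{-1/2}\sum_{N\in\mathcal N_K}\varepsilon_Nc_N\qquad\text{satisfies}\qquad\|G_K\|_\infty\le\sqrt2 .
$$

Let $g_K=K^qG_K^{(-q)}$ and $g=\sum_K\tau_Kg_K$. Bohr's inequality states that $\|G^{(-1)}\|_\infty\lesssim K^{-1}\|G\|_\infty$ when all frequencies of $G$ have modulus at least $K$. It gives $\|g_K^{(i)}\|_\infty\lesssim K^i$ for $0\le i\le q$. Therefore $\|g\|_\infty\lesssim A$ and $\|g\|_{C^p}\lesssim1$. For integer $p$, the last bound follows from $\sum d_K\lesssim1$. Otherwise it follows from $\sum_KK^{p'-p}\min(1,Ky)\lesssim y^{p-p'}$ for $y>0$.

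Choose smooth nonnegative cutoffs as follows:

- $\chi$ has compact support in $(0,1/2)$, and $\sum_{j\in\mathbb Z}\chi(t+j/4)=1$. A mollified indicator of $[1/8,3/8]$ will do.
- $\chi_1$ has compact support in $(0,1/2)$ and equals one on the support of $\chi$.
- $\chi_2$ equals one on $(-\infty,2]$ and zero on $[3,\infty)$.

Put $h=I_n^{-1/(2\gamma+1)}/8$, $\delta_1=3/4+h$, and

$$
f(t)=\chi_1(t)g(t)+(\delta_1-t)_+^\gamma\,\chi_2\{(\delta_1-t)/h\}.
$$

The second term is supported in $[1/2,\delta_1]$. Its $L^2$ norm is of order $h^{\gamma+1/2}\asymp A$, and its $C^p$ norm is $\lesssim h^{\gamma-p}\le1$. Hence

$$
\|f\|\asymp A,\qquad\|f\|_{C^p}\lesssim1 . \tag{19}
$$

*Step 3: functionals that annihilate splines.* Let $K<k\le2K$, and write $m=m_K$, $V=V_K$. Let $N$ be the smallest element of $\mathcal N_K$ with $N\ge k$, so that $\nu=N-k\in[0,V)$. Define

$$
z_k=K^{-q}\{\chi(c_N-c_\nu)\}^{(q)} .
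$$

The function $c_N-c_\nu$ vanishes at every knot $i/k$. For $s\in S_k$, the derivative $s^{(q)}$ is a sum of point masses at these knots. Thus $\langle z_k,s\rangle=0$.

The choice of $\chi$ gives $\int\chi c_Nc_{N'}=\mathbf 1\{N=N'\}/8$ for positive multiples $N,N'$ of four. Integrating by parts term by term,

$$
K^{-q}|\langle(\chi c_N)^{(q)},f\rangle|=\tau_Km^{-1/2}/8 .
$$

For the other part of $z_k$, place the $q$ derivatives on either factor, separately for each $g_{K'}$. The two monotonicity properties of $\tau_K$ and the inequality $q-p\ge1$ give

$$
K^{-q}|\langle(\chi c_\nu)^{(q)},f\rangle|\lesssim K^{-q}\sum_{K'}\tau_{K'}\min(V,K')^q\lesssim\tau_K(V/K)^{q-p-1/4}\le\tau_K(V/K)^{3/4}. \tag{20}
$$

The constant in (20) does not depend on $K_0$. Since $V/K=1/m$, we can fix $K_0$ so large that

$$
|\langle z_k,f\rangle|\ge\tau_Km^{-1/2}/16 . \tag{21}
$$

*Step 4: an auxiliary predictor.* For $\nu\ge0$, let

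$$
\lambda_\nu^2=\sum_K\mu_K^2\big[m_K^{-1}\mathbf 1\{\nu\in\mathcal N_K\}+V_K^{-1}\mathbf 1\{\nu<V_K\}\big].
$$

By (18), $\sum\lambda_\nu^2\lesssim1$. Let $\varphi_1=1$ and $\varphi_j(t)=\sqrt2\cos\pi(j-1)t$ for $j\ge2$. With independent uniform random signs $\xi_j,\xi_\nu'$, define

$$
X_0=\sum_{j\ge1}\xi_j\sigma_j\varphi_j+\Big\{\chi\sum_{\nu\ge0}\xi_\nu'\lambda_\nu(1+\nu)^{-q}c_\nu\Big\}^{(q)} .
$$

The second series has bounded Sobolev norm of order $q$ for every choice of signs. Hence $\|X_0\|\lesssim1$. Let $\Gamma_0$, $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ be the covariance operator of $X_0$ and the associated inner product and norm.

For every $u$ and $\nu$, we have $\lambda_\nu|\langle(\chi c_\nu)^{(q)},u\rangle|\le(1+\nu)^q\|u\|_0$. In the notation of Step 3, this yields

$$
|\langle z_k,u\rangle|\lesssim\mu_K^{-1}\big\{m^{1/2}+(V/K)^qV^{1/2}\big\}\|u\|_0\lesssim\mu_K^{-1}m^{1/2}\|u\|_0, \tag{22}
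$$

where the last step uses $K^{1/2}\lesssim m^{q+1}$. Apply (22) to $u=f-s$ with $s\in S_k$. By (21), $\|f-s\|_0\gtrsim\tau_K\mu_K/m=A\sigma_K$.

Each $k\le K_0$ has a multiple $k'\in(K_0,2K_0]$, and then $S_k\subset S_{k'}$. We conclude that

$$
\inf_{s\in S_k}\|f-s\|_0\gtrsim A\sigma_k\qquad\text{for all }k\le k_n . \tag{23}
$$

In particular, $\|f\|_0\gtrsim A$.

*Step 5: the final predictor.* Put $\vartheta=n^{-1/2}/\|f\|_0$, which is $\lesssim(I_n/n)^{1/2}\le1$, and let

$$
X=X_0-(1-\vartheta)\frac{\langle X_0,f\rangle}{\|f\|_0^2}\,\Gamma_0f .
$$

Since $|\langle X_0,f\rangle|\lesssim A$ and $\|\Gamma_0f\|\lesssim\|f\|_0$, we have $\|X\|\lesssim1$. With $\ell(u)=\langle u,f\rangle_0/\|f\|_0^2$, orthogonality gives

$$
\|u\|_X^2=\|u-\ell(u)f\|_0^2+\ell(u)^2/n . \tag{24}
$$

Thus $\Gamma$ is injective and $\|f\|_X^2=1/n$. Every $\langle X,u\rangle$ is a weighted sum of independent signs, so (B3) holds with constant $3$.

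We next verify the eigenvalue bound. Let $s\in S_k$ with $\|s\|=1$, and write $\ell=\ell(s)$. We have $\sum_j\pi^2(j-1)^2\langle s,\varphi_j\rangle^2=\|s'\|^2\lesssim k^2$. So there is a fixed integer $C_1$ such that the projection of $s$ on $\varphi_1,\dots,\varphi_{C_1k}$ has norm at least $1/2$. There are three cases.

- If $|\ell|\,\|f\|\le1/4$, the same projection of $s-\ell f$ has norm at least $1/4$. Hence $\|s-\ell f\|_0\ge\sigma_{C_1k}/4\gtrsim\sigma_k$.
- If $|\ell|\,\|f\|>1/4$ and $k\le k_n$, then $|\ell|\gtrsim1/A$ by (19). By (23), $\|s-\ell f\|_0=|\ell|\,\|f-s/\ell\|_0\gtrsim\sigma_k$.
- If $|\ell|\,\|f\|>1/4$ and $k>k_n$, then $\ell^2/n\gtrsim I_n/n\gtrsim\sigma_k^2$, by the last term of the dyadic sum in (8).

In every case, (24) gives $\|s\|_X\gtrsim\sigma_k$, so $\rho_k\gtrsim R_k$ by (3). After $X$ is multiplied by a fixed constant at most one, (B1) holds for all sufficiently small $c_0$.

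*Step 6: the two hypotheses.* Use this predictor and $\alpha_0=0$ in both models, with coefficient functions

$$
\beta^0(t)=\eta(3/4-t)_+^\gamma,\qquad\beta^1=\beta^0+\eta f .
$$

Their truncation points are $3/4$ and $\delta_1$. On $[\delta_1-1/4,\delta_1]$ we have $\beta^1(t)\ge\eta2^{-\gamma}(\delta_1-t)^\gamma$. Indeed, both summands are nonnegative there, $\eta f$ gives the bound when $\delta_1-t\le2h$, and $\beta^0$ gives it otherwise. By (19), both models satisfy (B2) for a small fixed $\eta$ and $c_0\le\eta2^{-\gamma}$.

Let $\theta^0$ and $\theta^1$ be the two linear predictors. The Kullback–Leibler divergence between the samples is

$$
\frac n\phi\,\mathrm E\{b(\theta^1)-b(\theta^0)-b'(\theta^0)(\theta^1-\theta^0)\}\lesssim n\eta^2\|f\|_X^2\le\eta^2 .
$$

For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/2$. Every estimator of $\delta_0$ therefore errs by at least $h/2$, with probability at least $1/4$, in one of the two models. This proves Theorem 2(ii). Likewise, every estimator of $\beta_0$ errs by at least $\eta\|f\|/2\asymp A$ with probability at least $1/4$ in one of them.

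If $I_\infty<\infty$, then $h$ and $A$ are bounded away from zero, which proves the first assertion of Theorem 1(ii). For the second, carry out the construction with $k_n=\infty$, $I_\infty$ in place of $I_n$, and $\vartheta=0$. All the series converge by the same estimates, and the third case in Step 5 does not arise. Every assumption except injectivity holds, while $\langle X,f\rangle=0$ almost surely. The two models then have the same distribution. $\square$

### A.4. Proof of Theorem 3

Set $p_*=p$ throughout. For the upper bounds, it suffices to prove Lemma 2 with $k=2K$, since Lemma 3 and Section A.2 then apply without change.

Let $\Pi_U$ be the orthogonal projection onto $S_U$, and take $s_j=\Pi_{2K}f_j$. The dyadic spline spaces are nested, so the projections $\Delta_U=\Pi_{2U}-\Pi_U$ are mutually orthogonal. For centered $X$, the numbers $t_U^2=\mathrm E\|\Delta_UX\|^2$ therefore sum to at most one. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so

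$$
|\mathbf f-\mathbf s|_{*X}\le\sum_{U\ge2K}t_U\Big(\sum_j\|\Delta_Uf_j\|^2\Big)^{1/2}\lesssim J^{1/2}K^{-p}w_K,\qquad w_K=\sum_{U\ge2K}(K/U)^pt_U .
$$

Here $\sum w_K^2\lesssim1$. Also $|\mathbf f-\mathbf s|_*\lesssim JK^{-p}\le J^{1/2}K^{1/2-p}$, as required.

For the lower bounds, repeat Section A.3 with $m_K=V_K=1$. The only dyadic $k$ in $(K,2K]$ is $2K$, for which $N=2K$ and $\nu=0$. The right side of (20) is now $\tau_KK^{-3/4}$, so (21) holds for large $K_0$. The last inequality in (22) holds because $(V/K)^qV^{1/2}\le1$. The remaining steps are unchanged, with $k$ restricted to powers of two. $\square$
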